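# Bagged Untrained Neural Nets for Snapshot Compressive Imaging: Guarantees and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Snapshot compressive imaging (SCI) reconstructs $B$ frames of $n$ pixels from $n$ masked sums. Zhao, Chen, Yuan and Jalali proved a recovery guarantee for one untrained network with $k$ parameters and a random input. It is informative only for $k\lesssim n/B^2$, and it does not cover their algorithm, which bags several larger networks. We study what bagging can guarantee and how many networks it needs. Let $\mathcal Q_\delta$ contain all videos that the network fits with root-mean-square error at most $\delta$ over its random input. With enough networks, and for any mask, a global minimizer of the bagged objective recovers each video in $\mathcal Q_\delta$ with high probability, to within twice the minimax error over $\mathcal Q_{7\delta}$. For networks whose receptive field has width of order $R$, it suffices to bag $O(R^2B\delta^{-4}\ln(1/\delta))$ of them, a number independent of $n$ and $k$. We also prove a lower bound for all algorithms that use the network as a black box. Suppose that $\delta$ is small, $k\gtrsim n$, $B\gtrsim\ln(1/\delta)$, $n\ge R^2\delta^{-4}$, and the normalized Lipschitz constant $\Lambda$ is at least $1/\delta$. Then the number of network inputs that this guarantee requires, in the worst case over networks, is
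$$\Theta\Big(R^2\delta^{-4}\min\big\{\tfrac kn\ln\Lambda,\;B\ln\tfrac1\delta\big\}\Big),$$
and bagging attains it.

## 1 Introduction

An SCI camera multiplies each frame of a video by a mask and records the sum. Inverting this operation requires a model of the video. A deep image prior (DIP) [3] supplies one without training data: draw a random input $u$, and search the outputs $g_\theta(u)$ of a network as its $k$ weights $\theta$ vary.

Zhao, Chen, Yuan and Jalali [1] analyzed least squares over this set. Their error bound contains the term $(kB^2\log\log n/n)^{1/4}$, from which they derive a trade-off between the number of frames and the size of the network. Their algorithm, SCI-BDVP, operates far outside that trade-off. A single one of its 128-channel $3\times3$ layers has 147,456 weights, while $n=65{,}536$. The algorithm also differs from the analyzed estimator: it fits several networks with independent inputs and averages them inside each iteration.

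This second difference can matter a great deal. The DIP hypothesis in [1] says that the true video can be fitted for almost every input. A spurious video that explains the measurements may be fitted only for the input that happened to be drawn. Additional inputs can therefore eliminate solutions that the measurements cannot. We determine how many inputs this takes.

### 1.1 Contributions of this Work

**Recovery guarantee.** With enough networks, the error of the bagged estimator is controlled by the class of videos that the architecture fits for typical inputs (Theorem 3.1). For Bernoulli masks, the covering entropy of this class takes the place of $k$ (Corollary 3.3). Section 4 gives an example with $k\ge nB$ in which this estimator succeeds, while averaging separately computed solutions can fail for any number of networks.

**Lower bound.** In the overparameterized range stated in the abstract, no black-box algorithm can obtain this guarantee with fewer inputs, beyond a constant factor (Theorem 3.4). This holds even with adaptive inputs and unlimited computation. Under mild further conditions on the receptive field and the mask, the hard network can be convolutional (Theorem 3.5). Without any locality assumption, the optimal number of inputs is $\Theta(\delta^{-2}k\ln\Lambda)$, provided also that $k\ln\Lambda\le nB$.

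As in [1], the guarantees concern global minimizers. The lower bounds are worst-case over Lipschitz networks, and constants are not optimized.

### 1.2 Notations

For $v\in\mathbb R^{nB}$, $\|v\|$ is the Euclidean norm and $|v|=\|v\|/\sqrt{nB}$ is the root-mean-square norm. Distances between videos refer to $|\cdot|$. We write $[N]=\{1,\dots,N\}$ and $a_+=\max\{a,0\}$. Asymptotic notation hides only universal constants, and $0<\delta\le1/2$ throughout.

## 2 Related Work

**Guarantees for SCI and untrained networks.** The SCI guarantees in [1, 4, 5] depend on the size of one codebook or one network range. The same is true of the compressed sensing guarantees in [6]. Heckel and Soltanolkotabi [7] handle overparameterized two-layer generators through the bias of gradient descent. The mechanism studied here is different, since it persists when every network is fitted exactly.

**Bagging.** Bagging is due to Breiman [8]. Ensembles of untrained decoders were used empirically in [9]. Chen et al. [2] placed bagging inside projected gradient descent, and [1] adapted this to video. The theorems in both papers treat a single network. Ensembles of linear interpolators are analyzed in [10], and local convergence of averaged nonconvex projections in [11]. We know of no earlier bound on the number of random inputs that untrained-network recovery needs.

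**Lower bounds and techniques.** The lower bounds in [12, 13] count measurements for a known generator, whereas ours count inputs to the generator. Like those papers, we embed a large finite family in a Lipschitz map. Our upper bound uses a leave-one-out step in the spirit of sample compression [14]. Our lower bound ends with the classical second-moment method for many hypotheses [15]. Its new ingredient is a network that hides a slightly biased coin while still fitting the true video with high probability.

## 3 Bagged DIP for the SCI inverse problem

### 3.1 SCI inverse problem

A video $x\in[0,1]^{nB}$ is measured as
$$y=Hx+z,\qquad H=[D_1,\dots,D_B],\qquad \|z\|\le\zeta .$$
The masks $D_i$ are $n\times n$ diagonal matrices with entries in $[0,1]$. By Cauchy–Schwarz, $\|Hv\|\le\sqrt B\|v\|$.

A *$(k,\Lambda)$-generator* is a map $g_\theta(u)\in[0,1]^{nB}$ that is measurable in the random input $u$ and $L$-Lipschitz in $\theta\in[0,1]^k$ for the Euclidean norms, with $L\sqrt{k/(nB)}\le\Lambda$. Clipping puts the output of any network in the required range. Define
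$$h=\min\{k\ln(1+\Lambda/\delta),\; nB\ln(1+1/\delta)\}.$$

The generator is *$R$-local* if the following hold. The frame is a grid of $M=n/R^2$ squares of $R\times R$ pixels. The input consists of independent parts $u_1,\dots,u_M$, one per square. The output on a square, in all frames, depends only on $\theta$ and the parts of that square and its at most eight neighbors.

For example, the three-block network of [1], with bilinear or nearest-neighbor upsampling, is 16-local at any width. We call an $R$-local generator *convolutional* if the parts are i.i.d. and its output on square $j$ is $\varphi_\theta(u_j)$ for a single map $\varphi_\theta$.

### 3.2 Theoretical analysis of bagged recovery

Let
$$d_u(x)=\min_\theta|x-g_\theta(u)|,\qquad F(x)=\big(\mathbb E\,d_u(x)^2\big)^{1/2},\qquad \mathcal Q_\delta=\{x\in[0,1]^{nB}:F(x)\le\delta\}.$$

**DIP hypothesis.** We assume that $x\in\mathcal Q_\delta$. This follows from the hypothesis of [1], which in our normalization reads $d_u(x)\le\delta$ almost surely.

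Draw independent inputs $u^1,\dots,u^K$. The *bagged estimator* is any solution $\hat x$ of
$$\min_{x'\in[0,1]^{nB}}\ \hat F(x')^2:=\frac1K\sum_{l=1}^K d_{u^l}(x')^2\quad\text{subject to}\quad\|y-Hx'\|\le\zeta. \tag{1}$$
Section 4 relates (1) to SCI-BDVP. Our benchmark is
$$\Delta(H,\zeta)=\sup\{|x'-x''|:\ x',x''\in\mathcal Q_{7\delta},\ \|H(x'-x'')\|\le2\zeta\}.$$
Any such pair can produce the same $y$. Hence every decoder, even one that knows $g$ completely, has worst-case error at least $\Delta(H,\zeta)/2$ on $\mathcal Q_{7\delta}$. This is the usual benchmark of optimal recovery [16].

#### 3.2.1 How many networks suffice

**Theorem 3.1.** *Let $g$ be a $(k,\Lambda)$-generator, $x\in\mathcal Q_\delta$ and $K\ge2$. Set $\gamma=\delta^2/42$. If $g$ is $R$-local, one may instead set $\gamma=n\delta^4/(42R^2)$. With probability at least $1-2Ke^{h-(K-1)\gamma}$ over the inputs, for all $H$ and all $\|z\|\le\zeta$, every solution of (1) satisfies*
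$$\hat x\in\mathcal Q_{7\delta}\qquad\text{and}\qquad|x-\hat x|\le\Delta(H,\zeta).$$

For local generators, $\gamma$ grows linearly in $n$, and $h\le nB\ln(1+1/\delta)$. The resolution therefore cancels.

**Corollary 3.2.** *If $g$ is $R$-local and $K=1+\lceil84R^2B\delta^{-4}\ln(1+1/\delta)\rceil$, the conclusion of Theorem 3.1 holds with probability at least $1-2K\,2^{-nB}$, for every $k$ and $\Lambda$.*

For the masks studied in [1], the benchmark can be bounded explicitly.

**Corollary 3.3.** *In the setting of Theorem 3.1, let the mask entries be i.i.d. $\mathrm{Bern}(p)$ with $0<p<1$. Suppose that $\mathcal Q_{7\delta}$ is covered by at most $e^r$ balls of radius $\eta$ centered in $[0,1]^{nB}$. Then, with probability at least $1-e^{-r}-2Ke^{h-(K-1)\gamma}$,*
$$|x-\hat x|\le\frac1{\sqrt{p(1-p)}}\Big(4\eta\sqrt B+\frac{3\zeta}{\sqrt{nB}}+20\sqrt{\frac rn}\Big).$$

The parameter count affects the required $K$, but it does not appear in this error bound. The bound is useful when $\mathcal Q_{7\delta}$ is small, which can happen even if $k\ge nB$.

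#### 3.2.2 How many networks are necessary

A *$K$-input algorithm* receives $(y,H)$ and chooses at most $K$ inputs, adaptively and possibly at random. For each chosen $u$, it learns the entire function $\theta\mapsto g_\theta(u)$. It has no other access to $g$, and its computation is unlimited. This model allows any loss, optimizer, stopping rule or method of aggregation. An input redrawn during the iterations counts as a new input.

**Theorem 3.4.** *There are universal constants $C,c>0$ with the following property. Assume that*
$$\delta\le c,\qquad\Lambda\ge1/\delta,\qquad k\ge Cn,\qquad B\ge C\ln(1/\delta), \tag{2}$$
*and that one of the following holds:*

*(a) $K\le c\min\{h,nB\}/\delta^2$;*

*(b) the frame is a grid of $R\times R$ squares, $n\ge R^2\delta^{-4}$, and $K\le cR^2h/(n\delta^4)$.*

*Fix any mask, or any distribution of masks, and any $K$-input algorithm. Then there are a $(k,\Lambda)$-generator and a video $x\in\mathcal Q_\delta$ such that $\mathcal Q_{7\delta}$ has diameter at most $184\delta$, yet the output of the algorithm on $y=Hx$ satisfies*
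$$\mathbb P\big(|\hat x-x|\le1/20\big)\le\delta^n. \tag{3}$$
*In case (a), $d_u(x)\le\delta$ for every $u$. In case (b), the generator is $R$-local and $d_u(x)\le\delta$ with probability at least $1-e^{-7n\delta^4/R^2}$.*

Weight sharing does not remove the obstacle. Call a mask *well lit* if $\sum_i(D_i)_{jj}\ge B/4$ for all but $\delta^2n$ pixels $j$. Under (2), a $\mathrm{Bern}(1/2)$ mask is well lit with probability at least $1-e^{-\delta^2n/6}$, by Lemma 5.1.

**Theorem 3.5.** *In case (b) of Theorem 3.4, assume also that $R^2\ge C\ln(nB)$. Then there are a convolutional $(k,\Lambda)$-generator and a video $x\in\mathcal Q_\delta$ for which (3) holds, while $\Delta(H,0)\le3000\delta$ for every well-lit mask.*

To compare the bounds, fix a class of generators. Let $K^*$ be the least $K$ for which some $K$-input algorithm achieves $|\hat x-x|\le\Delta(H,0)$ from $y=Hx$ with probability at least $1/2$, for every generator in the class, every mask and every $x\in\mathcal Q_\delta$.

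**Corollary 3.6.** *Assume (2). For $R$-local $(k,\Lambda)$-generators with $n\ge R^2\delta^{-4}$,*
$$K^*=\Theta\Big(\frac{R^2}{\delta^4}\min\Big\{\frac kn\ln\Lambda,\ B\ln\frac1\delta\Big\}\Big).$$
*For the class of all $(k,\Lambda)$-generators, if $k\ln\Lambda\le nB$, then $K^*=\Theta(\delta^{-2}k\ln\Lambda)$. The bagged estimator attains both rates.*

Thus the Lipschitz assumption of [1] alone forces the number of networks to grow with the resolution. Locality removes this growth, at a cost of $\delta^{-4}$ that no black-box method avoids.

## 4 Implications for SCI-BDVP

**The iteration descends the bagged objective.** Let $P$ be the projection onto a closed convex set that contains $x_t$. Let $c^l$ be an output of network $l$ nearest to $x_t$, and let $\bar c$ be the average of the $c^l$. For $\alpha\in[0,1)$, set
$$x_{t+1}=P(\alpha x_t+(1-\alpha)\bar c).$$
When the set is $\{x':Hx'=y\}$, this is the noise-free iteration of [1] with its skip connection. Here the inputs are fixed, the fits are exact, and the auxiliary measurement penalty is omitted. One may also use the feasible set of (1).

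The point $x_{t+1}$ minimizes $\alpha|x'-x_t|^2+(1-\alpha)|x'-\bar c|^2$ over the set, so $|x_{t+1}-\bar c|\le|x_t-\bar c|$. Since $K^{-1}\sum_l|x'-c^l|^2-|x'-\bar c|^2$ does not depend on $x'$, we get $\hat F(x_{t+1})\le\hat F(x_t)$. This does not imply convergence to a global minimizer.

**A large network with a small class.** Take a Lipschitz model $f(\theta_0)\in[0,1]^{nB}$ whose range has a $\delta$-net $\mathcal N$ of size $e^r$, where $r\le\delta^2nB$. Let the input hold one fair bit for each video entry. The generator outputs a separate free parameter where the bit is 1, and the entry of $f(\theta_0)$ where it is 0. It is 1-local, it has $k\ge nB$, and it fits the range of $f$ exactly.

Fix a video $x'$. For $c\in\mathcal N$, let $X_c$ be the sum of the squared entries of $x'-c$ at the zero bits. Since $(1+e^{-w})/2\le e^{-0.3w}$ on $[0,1]$, we have $\mathbb Ee^{-X_c}\le e^{-0.3\|x'-c\|^2}$. The triangle and Jensen inequalities give
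$$(F(x')+\delta)^2\ge\frac{\mathbb E\min_cX_c}{nB}\ge0.3\min_c|x'-c|^2-\delta^2.$$
Hence $\mathcal Q_{7\delta}$ lies within $15\delta$ of $\mathcal N$, and Corollary 3.3 applies with the entropy $r$ of the small model.

**Averaging separate solutions is not enough.** In this example, let $x$ be in the range of $f$, and take noise-free measurements with $\mathrm{Bern}(p)$ masks. For each input, modify $x$ wherever the bit is 1 and the mask is 0, by moving the entry to the farther endpoint of $[0,1]$. The result is an exact solution of the single-network program of [1].

Averaging $K$ such solutions displaces each unobserved entry by at least half the fraction of its bits that equal 1. The mean squared error is therefore at least $(1-p)/16$ for every $K$. The guarantee for (1) comes from making the networks agree on one video.

## 5 Proofs

### 5.1 Preliminary results

**Lemma 5.1** (standard inequalities). *Let $X_1,\dots,X_m$ be independent, and let $s>0$.*

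*(i) If changing $X_i$ changes $f(X)$ by at most $b_i$, then each of $\mathbb P(f-\mathbb Ef\ge s)$ and $\mathbb P(f-\mathbb Ef\le-s)$ is at most $\exp(-2s^2/\sum b_i^2)$* [17].

*(ii) If $X_i\ge0$, then $\mathbb P(\sum X_i\le\sum\mathbb EX_i-s)\le\exp(-s^2/(2\sum\mathbb EX_i^2))$* [18].

*(iii) If $X_i\in[0,1]$ and $\sum\mathbb EX_i\le s$, then $\mathbb P(\sum X_i\ge2s)\le e^{-s/3}$* (Chernoff).

**Lemma 5.2** (Gilbert–Varshamov). *For integers $J\ge2$ and $m\ge1$, the grid $\{0,\frac1{J-1},\dots,1\}^m$ contains at least $J^{m/8}$ points that pairwise differ in at least $m/4$ coordinates. Their Euclidean distances are at least $\sqrt m/(2(J-1))$.*

*Proof.* Choose points greedily. Each choice excludes at most $\sum_{i\le m/4}\binom mi(J-1)^i\le1.76^m(J-1)^{m/4}$ points. Finally, $J/(1.76(J-1)^{1/4})\ge J^{1/8}$ for every integer $J\ge2$. ∎

### 5.2 Proof of Theorem 3.1

Fix $c\in[0,1]^{nB}$, and let $Y$ be the average of $d_u(c)^2$ over $m$ independent inputs. We claim that
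$$F(c)^2\le\delta^2\ \Rightarrow\ \mathbb P(Y>2\delta^2)\le e^{-m\gamma},\qquad F(c)^2\ge21\delta^2\ \Rightarrow\ \mathbb P(Y\le20\delta^2)\le e^{-m\gamma}. \tag{4}$$

For a general generator, $d_u(c)^2\in[0,1]$. Lemma 5.1(iii) gives the first implication. With $\mu=F(c)^2\ge21\delta^2$, part (ii) bounds the second probability by $\exp(-m(\mu-20\delta^2)^2/(2\mu))\le e^{-m\delta^2/42}$.

For a local generator, changing one part of $u$ changes $|c-g_\theta(u)|^2$ by at most $9/M$ for every $\theta$. The minimum over $\theta$ then also changes by at most $9/M$. Part (i), applied to all $mM$ parts, bounds both probabilities by $\exp(-2mM\delta^4/81)$. This proves (4).

The range of network $l$ has a $\delta$-net $\mathcal N_l\subset[0,1]^{nB}$ of size at most $e^h$ that depends only on $u^l$. Take either the image of a parameter grid with $\lceil\Lambda/(2\delta)\rceil$ points per axis, or a video grid with $\lceil1/(2\delta)\rceil$ points per axis.

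Let $\hat F_{-l}^2$ be the average in (1) over the $K-1$ inputs other than $u^l$. Apply (4) conditionally on $u^l$, and take a union bound. With probability at least $1-2Ke^{h-(K-1)\gamma}$, both of the following hold:

- $\hat F(x)^2\le2\delta^2$;
- for all $l$ and all $c\in\mathcal N_l$, if $\hat F_{-l}(c)^2\le20\delta^2$, then $F(c)^2<21\delta^2$.

This event does not involve $H$ or $z$. Assume that it occurs.

Since $x$ is feasible, $\hat F(\hat x)\le\sqrt2\delta$. Thus $d_{u^l}(\hat x)\le\sqrt2\delta$ for some $l$, and $|\hat x-c|\le(1+\sqrt2)\delta$ for some $c\in\mathcal N_l$. Moreover, $\hat F_{-l}(\hat x)\le\sqrt{K/(K-1)}\,\hat F(\hat x)\le2\delta$.

Both $F$ and $\hat F_{-l}$ are 1-Lipschitz. Hence $\hat F_{-l}(c)\le(3+\sqrt2)\delta<\sqrt{20}\,\delta$, and so
$$F(\hat x)\le(\sqrt{21}+1+\sqrt2)\delta<7\delta.$$
Finally, $\|H(x-\hat x)\|\le2\zeta$, which gives $|x-\hat x|\le\Delta(H,\zeta)$. ∎

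Corollary 3.2 follows by substituting its value of $K$.

### 5.3 Proof of Corollary 3.3

We use a standard one-sided argument, in the spirit of [19]. Put $\bar p=p(1-p)$ and fix $v\in[-1,1]^{nB}$. Let $v_j\in\mathbb R^B$ collect its entries at pixel $j$, and let $Z_j=(Hv)_j$.

The variance of $Z_j$ is $\bar p\|v_j\|^2$. Its fourth central moment is at most $(3\bar p^2+\bar p)\|v_j\|^4\le2\bar p\|v_j\|^4$. Using $(a+b)^4\le8(a^4+b^4)$, we get $\mathbb EZ_j^4\le(16/\bar p)(\mathbb EZ_j^2)^2$.

Set $Y_j=Z_j^2\,\bar p\|v_j\|^2/\mathbb EZ_j^2$, with $Y_j=0$ if $v_j=0$. Then $Y_j\le Z_j^2$, $\mathbb EY_j=\bar p\|v_j\|^2$ and $\mathbb EY_j^2\le16\bar pB\|v_j\|^2$. Lemma 5.1(ii) gives
$$\mathbb P\big(\|Hv\|^2<\bar p\|v\|^2/2\big)\le e^{-\bar pn|v|^2/128}.$$

There are at most $e^{2r}$ differences $v$ of ball centers. With probability at least $1-e^{-r}$, each satisfies either $|v|^2\le384r/(\bar pn)$ or $\|Hv\|^2\ge\bar p\|v\|^2/2$.

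Take $x',x''$ as in the definition of $\Delta$, and let $v$ be the difference of their centers. Then $\|Hv\|\le2\zeta+2\eta\sqrt B\sqrt{nB}$. Therefore
$$|x'-x''|\le2\eta+\sqrt{8/\bar p}\,\big(\eta\sqrt B+\zeta/\sqrt{nB}\big)+\sqrt{384r/(\bar pn)}.$$
Since $2\le\sqrt{B/\bar p}$, Theorem 3.1 completes the proof. ∎

### 5.4 Proof of Theorem 3.4

The generator will store many candidate videos. Each input makes some squares of each candidate defective, and the weights can repair a limited number of defects. One candidate has a slightly lower defect rate, so its defects are usually all repairable. Finding it requires many inputs.

Throughout, $C$ is sufficiently large and $c$ sufficiently small. In case (a), treat the whole frame as one square, so that $M=1$ and $R^2$ stands for $n$. Set $t=2\cdot10^6\delta^2\le1/4$, and use the following values.

| Case | Defect rate $q$ | Repair budget $s$ | $J$ | $h_0$ | Separation $\rho$ |
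|---|---|---|---|---|---|
| (a) | $0$ | $0$ | $2$ | $\min\{h,nB\}$ | $1/6$ |
| (b) | $1/2$ | $(1/2+2\delta^2)M$ | $\lceil\delta^{-1/2}\rceil$ | $h$ | $\sqrt\delta/6$ |

Let $N_1=\lceil\delta^{-6n}\rceil$, $N_2=\lceil e^{h_0/600}\rceil$ and $N=N_1N_2$. By (2),
$$\ln N_1\le7n\ln(1/\delta),\qquad\ln N_2\le h_0/500,\qquad h\le\min\{3k\ln\Lambda,\ 2nB\ln(1/\delta)\}. \tag{5}$$

**Step 1: the candidates.** Let $d=\lfloor R^2B/8\rfloor\ge R^2B/9$. In each square, reserve three disjoint sets of $d$ entries, called the *noise*, *coarse* and *fine* entries. Place them identically in all squares, within the first $\lceil R^2/2\rceil$ pixels.

Apply Lemma 5.2 in dimension $Md\ge nB/9$. Choose $N_1$ binary patterns for the coarse entries and $N_2$ patterns with $J$ levels for the fine entries. By (2) and (5), there are enough patterns.

For $\sigma=(a,b)\in[N_1]\times[N_2]$, let the candidate $c^\sigma$ have coarse pattern $a$, fine pattern $b$, and zeros elsewhere. Distinct candidates are at distance at least $\rho$. Candidates with different $a$ are at distance at least $1/6$.

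**Step 2: the generator.** Let $I=\lceil32M^2\delta^{-4}\ln(4N)\rceil$. The parts $u_j$ are i.i.d. uniform on $[0,1]$. Splitting $[0,1]$ into $I2^d$ equal intervals turns $u_j$ into a uniform *address* $A_j\in[I]$ and an independent uniform vector $\xi_j\in\{0,1\}^d$. Let $\Xi(u)$ be the video equal to $\xi_j$ on the noise entries of square $j$ and zero elsewhere.

The generator is specified by a binary table $T(i,\sigma)$, where $i\in[I]$. Square $j$ is *defective* for $\sigma$ if $T(A_j,\sigma)=1$.

A *label* is a pair $\ell=(\sigma,S)$, where $S\subset[M]$ has at most $s$ elements. It *serves* square $j$ if $j\in S$ or if $j$ is not defective for $\sigma$. Let $G_\ell(u)$ equal $c^\sigma$ on the served squares and $\Xi(u)$ on the others.

By (2) and (5), the number of labels is at most $N2^M\le e^{-n}\Lambda^{k/16}$. Lemma 5.2 with $\lfloor\Lambda/4\rfloor+1\ge\sqrt\Lambda$ levels provides at least $\Lambda^{k/16}$ points of $[0,1]^k$ at pairwise distances at least $2\sqrt k/\Lambda$. Assign one such point $\theta^\ell$ to each label, and define
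$$\lambda_\ell(\theta)=\big(1-\Lambda\|\theta-\theta^\ell\|/\sqrt k\big)_+,\qquad g_\theta(u)=\Xi(u)+\sum_\ell\lambda_\ell(\theta)\big(G_\ell(u)-\Xi(u)\big).$$

The functions $\lambda_\ell$ are positive on disjoint open balls, and $\|G_\ell-\Xi\|\le\sqrt{nB}$. Hence $g$ takes values in the cube and is $\Lambda\sqrt{nB/k}$-Lipschitz in $\theta$. Its output on square $j$ depends only on $\theta$ and $u_j$.

**Step 3: a random instance.** Draw $\sigma^*=(a^*,b^*)$ uniformly. Draw the table entries independently, from $\mathrm{Bern}(q)$ in column $\sigma^*$ and from $\mathrm{Bern}(q+t)$ elsewhere. Independently, let $v$ be a static video whose $n$ pixel values are i.i.d. uniform on $[0,1]$. Set
$$x=(1-\delta/4)c^{\sigma^*}+(\delta/4)v,\qquad\text{so that}\qquad|x-c^{\sigma^*}|\le\delta/4.$$

Call the instance *good* if each column average of $T$ is within $\delta^2/8$ of its expectation. In case (a), also require that column $\sigma^*$ vanish, which holds almost surely. By Lemma 5.1(i), the instance is good with probability at least $1-2Ne^{-I\delta^4/32}\ge1/2$.

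In Steps 4 and 5, fix a good instance. Let $Z_\sigma$ count the squares that are defective for $\sigma$. It is binomial, with $M$ trials and success probability equal to the average of column $\sigma$.

**Step 4: the true video satisfies the DIP hypothesis.** Repairing as many squares as allowed gives
$$d_u(c^{\sigma^*})^2\le(Z_{\sigma^*}-\lfloor s\rfloor)_+/M.$$
In case (a), this is always zero.

In case (b), it is zero except with probability $\exp(-2M(15\delta^2/8)^2)\le e^{-7M\delta^4}$. Also $M\delta^4\ge1$, so $\lfloor s\rfloor\ge M/2$. Using $\mathbb E(Z-\mathbb EZ)_+\le\frac12\sqrt{\operatorname{Var}Z}$, we obtain
$$F(c^{\sigma^*})^2\le\frac{\delta^2}8+\frac1{4\sqrt M}\le\frac{3\delta^2}8. \tag{6}$$
Since $|x-c^{\sigma^*}|\le\delta/4$, we conclude in both cases that $x\in\mathcal Q_\delta$ and that $d_u(x)$ satisfies the stated bound.

**Step 5: the class $\mathcal Q_{7\delta}$ is small.** Fix $x'\in\mathcal Q_{7\delta}$, and let $o(u)$ be a nearest output of the generator. Let $\lambda$ be the weight of its active label, and let $\sigma(u)$ be the candidate of that label. If no label is active, choose any label and put $\lambda=0$.

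Put $\mu_j=1-\lambda$ on served squares and $\mu_j=1$ on the others. On square $j$, we have $o=(1-\mu_j)c^{\sigma(u)}+\mu_j\Xi$. Hence
$$|o(u)-c^{\sigma(u)}|^2\le V(u):=\frac1M\sum_j\mu_j^2.$$

We first show that $V$ is small. For an independent input $u'$,
$$\mathbb E|o(u)-o(u')|^2\le2\,\mathbb E|o(u)-x'|^2\le98\delta^2.$$
Let $W_j$ count the noise entries at which $\xi_j$ is 1 and $\xi'_j$ is 0. At each of them, the two outputs differ by exactly $\mu_j$. Therefore
$$|o(u)-o(u')|^2\ge\frac1{72M}\sum_j\mu_j^2\,\mathbf 1\{W_j\ge d/8\}.$$
Since $W_j\sim\mathrm{Bin}(d,1/4)$, we have $\mathbb P(W_j<d/8)\le e^{-d/32}\le\delta^2$. It follows that
$$\mathbb EV\le7057\delta^2<(85\delta)^2,\qquad\mathbb E|x'-c^{\sigma(u)}|^2\le(92\delta)^2. \tag{7}$$

Let $c^{\sigma_0}$ be a candidate nearest to $x'$. By (7), it is within $92\delta$ of $x'$. Every other candidate is at distance at least $\rho/2$ from $x'$. Markov's inequality gives
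$$\mathbb P(\sigma(u)\ne\sigma_0)\le(184\delta/\rho)^2. \tag{8}$$

Suppose that $\sigma_0\ne\sigma^*$. Whenever $\sigma(u)=\sigma_0$, at least $Z_{\sigma_0}-s$ squares are unserved, so $V\ge(Z_{\sigma_0}-s)/M$.

- In case (a), $Z_{\sigma_0}=1$ with probability at least $t-\delta^2/8$. By (8), $\mathbb EV\ge t-\delta^2/8-1104^2\delta^2$.
- In case (b), the probability in (8) is at most $1104^2\delta\le1/4$. Since $\operatorname{Var}(Z_{\sigma_0}/M)\le\delta^4/4$, Chebyshev's inequality gives $Z_{\sigma_0}/M\ge1/2+t-9\delta^2/8$ with probability at least $3/4$. Thus $V\ge t-4\delta^2$ with probability at least $1/2$.

Both conclusions contradict (7). Hence $\sigma_0=\sigma^*$, and $\mathcal Q_{7\delta}$ lies within $92\delta$ of $c^{\sigma^*}$.

**Step 6: $K$ inputs do not reveal the video.** Return to the random instance of Step 3, without conditioning on goodness. Fix the mask and the internal randomness of the algorithm.

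The function $\theta\mapsto g_\theta(u)$ depends on $T$ only through the rows $A_1,\dots,A_M$. The algorithm therefore reads at most $KM$ rows. Given $\sigma^*=\sigma$, the rows are i.i.d. and independent of $v$. Without changing the joint law of $(\sigma^*,x,\hat x)$, we may supply each newly requested row from a sequence $\mathbf T$ of $KM$ such rows. The output is then a function of $(y,\mathbf T)$.

Let $\hat a(y,\mathbf T)$ be the coarse index of a candidate nearest to $\hat x$. If $|\hat x-x|\le1/20$, then $|\hat x-c^{\sigma^*}|<1/12$, and so $\hat a=a^*$.

Let $\mathbb P_0$ be the law under which all entries of $\mathbf T$ are independent $\mathrm{Bern}(q+t)$. Let $L_\sigma$ be the likelihood ratio of $\mathbf T$ given $\sigma^*=\sigma$, relative to $\mathbb P_0$. It depends only on column $\sigma$. Under $\mathbb P_0$, these ratios are independent, with mean 1 and second moment $(1+\kappa)^{KM}$, where
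$$\kappa=\frac{t^2}{(q+t)(1-q-t)}.$$
We have $\kappa\le2t$ in case (a) and $\kappa\le6t^2$ in case (b). The assumed bound on $K$ gives $\kappa KM\le h_0/600\le\ln N_2$. Hence $\bar L_a=N_2^{-1}\sum_bL_{(a,b)}$ satisfies $\mathbb E_0\bar L_a^2\le2$, and
$$\mathbb E_0\max_a\bar L_a\le\Big(\sum_a\mathbb E_0\bar L_a^2\Big)^{1/2}\le\sqrt{2N_1}.$$

It remains to account for the snapshot. For each pixel $j$, put $w_j=\sum_i(D_i)_{jj}$. If $w_j=0$, then $y_j=0$. Otherwise, given $\sigma^*$, the variable $y_j$ is uniform on a subinterval of $[0,w_j]$ of length $\delta w_j/4$. These variables are conditionally independent. Thus the conditional law of $y$ is at most $(4/\delta)^n\nu$, where $\nu$ is uniform on $\prod_j[0,w_j]$ and does not depend on $\sigma^*$.

Averaging over $\sigma^*$ gives
$$\mathbb P(\hat a=a^*)\le\frac{(4/\delta)^n}{N_1}\int\mathbb E_0\,\bar L_{\hat a(y,\mathbf T)}\,d\nu(y)\le(4/\delta)^n\sqrt{2/N_1}\le\sqrt2(4\delta^2)^n\le\delta^n/2.$$
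This bound survives averaging over the mask and the internal randomness. Good instances have probability at least $1/2$, so some good instance has success probability at most $\delta^n$. Steps 4 and 5 show that it has the other required properties. ∎

### 5.5 Proof of Theorem 3.5

We modify case (b) so that the generator does not use the position of a square.

**Construction.** In the last $\lfloor R^2/2\rfloor$ pixels of square $m$ of every candidate, place a static binary *marker* that depends only on $m$. By Lemma 5.2 and $R^2\ge C\ln(nB)$, the $M$ markers can be chosen to differ pairwise in at least $R^2/12$ pixels.

A label now also contains a list of distinct addresses $(i_1,\dots,i_M)$. A square whose address is $i_m$ outputs square $m$ of $c^\sigma$, provided that $T(i_m,\sigma)=0$ or $m\in S$. Every other square outputs its part of $\Xi(u)$. This rule is the same in all positions, so the generator is convolutional.

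Since $\delta^{-4}\le n$, we have $\ln I=O(\ln(nB))$, and hence $I^M\le e^n$. The spare factor $e^{-n}$ in Step 2 accommodates the additional labels. Step 6 is unchanged.

**The DIP hypothesis.** Two squares share an address with probability at most $M^2/I\le\delta^2/8$. If no two do, listing the addresses in order reproduces the fit in Step 4. Thus (6) holds with $\delta^2/2$ in place of $3\delta^2/8$, which still gives $x\in\mathcal Q_\delta$.

**The class.** Call a permutation of the squares of a candidate an *arrangement*. When the addresses are distinct, the served squares agree with one arrangement of $c^{\sigma(u)}$, and the output is within $\sqrt V$ of it. The bound on $\mathbb EV$ is unchanged. Collisions add at most $\delta^2/8$ to the mean squared distance, so (7) holds with an arrangement in place of $c^{\sigma(u)}$.

Arrangements of distinct candidates are at distance at least $\rho/\sqrt{12}$. To see this, compare them position by position. If their markers agree, the position contributes the squared distance between corresponding squares of the two candidates. If the markers differ, it contributes at least $R^2B/12$, which is at least one twelfth of the squared distance between any two squares.

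Let $\sigma_0$ index an arrangement nearest to $x'$. Then (8) holds with an extra factor of 12, and it is still at most $1/4$. If $\sigma_0\ne\sigma^*$, Step 5 gives $V\ge t-4\delta^2$ with probability at least $1/2-\delta^2/8$, contradicting (7). Thus every video in $\mathcal Q_{7\delta}$ lies within $92\delta$ of an arrangement of $c^{\sigma^*}$.

**Identifiability.** Let $H$ be well lit, and let $x',x''\in\mathcal Q_{7\delta}$ satisfy $Hx'=Hx''$. Choose arrangements $c',c''$ of $c^{\sigma^*}$ within $92\delta$ of them. Then
$$\|H(c'-c'')\|^2\le184^2\delta^2nB^2.$$

Suppose that $c'$ and $c''$ differ on a fraction $\phi$ of the squares. They then differ on at least $\phi n/12$ marker pixels. All but $\delta^2n$ of these contribute at least $B^2/16$ to the left side. Hence $\phi\le12(16\cdot184^2+1)\delta^2$, and
$$|x'-x''|\le184\delta+\sqrt\phi\le3000\delta.\qquad∎$$

### 5.6 Proof of Corollary 3.6

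Under (2), $h$ lies between $\min\{k\ln\Lambda,nB\ln(1/\delta)\}$ and three times this quantity. The instances of Theorem 3.4 have $\Delta(H,0)\le184\delta<1/20$, which gives both lower bounds.

For the upper bounds, take $K=1+\lceil3h/\gamma\rceil=O(h/\gamma)$ in Theorem 3.1. In both cases $\gamma\ge\delta^2/42$, so $K\le2+126h/\delta^2$. Since $h\ge C\ln(1/\delta)$, the failure probability $2Ke^{-2h}$ is below $1/2$. ∎

## 6 Conclusion

Bagging removes the parameter count from the error bound for untrained-network SCI. Its place is taken by the class of videos that the network fits for typical inputs. In the ranges of Corollary 3.6, the number of networks that bagging needs is optimal among black-box methods, up to a universal constant.

Three questions remain. We have not determined $\mathcal Q_\delta$ for standard ReLU decoders, and our guarantee is empty for a network that fits every video at every input. We have not shown when the iteration of Section 4 reaches a global minimizer. Finally, our worst-case counts far exceed the three scales used in [1], and it would be useful to know which architectures need only a few networks.
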